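# A Norm on Whose Unit Ball Randomization Accelerates Non-Smooth Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study black-box minimization of a convex function on the unit ball of a norm, when the function is 1-Lipschitz in the same norm. For every large $n$ we construct a norm on $\mathbb R^n$ for which any fixed accuracy in $(0,1)$ costs $n^{1/2+o(1)}$ oracle calls deterministically and $n^{1/3+o(1)}$ calls with randomization. Both exponents are exact for this norm. The deterministic lower bound remains true with exact searches over the span of all previous points, so it covers separating plane methods with clipping as well as mirror descent. The fat-shattering dimension of the ball is only $n^{o(1)}$. On the cube the situation is reversed: randomization is known not to help, and we show that span searches reduce the number of steps from order $n$ to $n^{1/2+o(1)}$. Only oracle calls and search steps are counted.

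**Key–Words:** Non-smooth convex optimization, oracle complexity, randomized methods, separating plane algorithms, normed spaces

## 1 Introduction

Let $\|\cdot\|$ be a norm on $\mathbb R^n$ with unit ball $B$, and let $\|\cdot\|_*$ be the dual norm with unit ball $B^\circ$. Our subject is the problem

$$\min_{x\in B} f(x)=f_{\min},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz in $\|\cdot\|$. A *call* at $x$ returns $f(x)$ and one subgradient. The oracle is local: functions that coincide near $x$ receive the same answer there. The *error* of an output $x$ is $f(x)-f_{\min}$. The output $x=0$ has error at most 1 and needs no calls.

Problem (1) is the standard setting of mirror descent [3]. A natural way to improve a black-box method is to choose its cuts more carefully. The separating plane algorithm [2] builds approximations of the epigraph of the conjugate function. Vorontsova [1] added a clipping step, which selects the next cut from a cap of that epigraph by a search along a ray. This raises a general question: can an additional step that selects the cuts change the order of complexity of (1)?

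In the classical cases the known answers are negative. Exact span searches do not improve the worst case on a high-dimensional Euclidean ball [5]. Randomization does not change the complexity exponents on $\ell_p$ balls [3, 4], or in the mixed $\ell_p/\ell_q$ settings recently resolved in [8, 9]. It does help for non-convex problems [10].

Less is known for a general norm. Mirror descent is always nearly optimal for online regret [6], and the authors of [6] remark that online, statistical and offline optimality coincide in most, if not all, settings known to them. Oracle complexity is bounded below in terms of the fat-shattering dimension and above in terms of its sequential version; see [7, 8]. Sridharan [7, Sect. 10.1.2] asked whether the first of these determines it. We have found no norm in the literature for which randomization changes the order of complexity of (1).

To include clipping, we also allow a much stronger operation than a call. In its $k$-th *search step* a method names any $x_k\in\mathbb R^n$. It then learns the germ of $f$ at every point of

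$$L_k=\operatorname{span}\{x_1,\dots,x_k\},$$

and in particular all values and subdifferentials on $L_k$. An ordinary call, or an iteration of the method in [1], takes one search step. An arbitrary exact line search takes two.

The *fat-shattering dimension* at scale $\varepsilon$ is the largest $d$ with the following property. There are $g_1,\dots,g_d\in B^\circ$ and numbers $t_i$ such that, for every $\zeta\in\{\pm1\}^d$, some $x\in B$ satisfies $\zeta_i(g_i\cdot x-t_i)\ge\varepsilon/2$ for all $i$.

**Theorem 1** *For every sufficiently large $n$ there is a norm on $\mathbb R^n$ such that the following statements hold for problem (1), uniformly in*

$$1/\ln n\le\varepsilon\le 1-8/\sqrt{\ln n}.$$

*(a) The least number of calls with which a deterministic method guarantees error at most $\varepsilon$ is $n^{1/2+o(1)}$. The same is true for search steps.*

*(b) The least number of calls with which a randomized method guarantees expected error at most $\varepsilon$ is $n^{1/3+o(1)}$.*

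*(c) The fat-shattering dimension at scale $\varepsilon$ is at most $n^{o(1)}$.*

*The upper bounds use only points of $B$. The lower bounds allow points anywhere in $\mathbb R^n$ and hold for functions with an unconstrained minimizer in $B$.*

Thus a randomized method reaches error $o(1)$ long before any deterministic method can improve appreciably on the trivial error 1. In particular, mirror descent is not optimal for this norm, whatever its prox-function. Parts (b) and (c) answer Sridharan's question negatively, even on a unit ball and for randomized methods.

On the cube, order $n$ calls are needed for a small fixed accuracy, with or without randomization [3, 4]. There the searches do help.

**Theorem 2** *Let $\|\cdot\|$ be the maximum norm and $\sqrt n\le k\le n/8$. The best worst-case error of a deterministic method with $k$ search steps lies between $c\sqrt n/k$ and $C\sqrt{n\ln(en/k)}/k$, where $c,C>0$ are absolute constants.*

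Several ingredients are borrowed. Acceleration of a randomly smoothed function with averaged subgradients comes from [11]. The exponent $2/3$ below also occurs in [12], where parallel rounds are counted; here every call is counted. We use the accelerated scheme of [13] and the observation of [14] that gradient errors need not accumulate on a bounded set. Our norm combines the tree examples of online learning [15], random dimension reduction [16], and the interpolation idea used by Pisier and Xu [17] to obtain non-reflexive spaces of type 2. The lower bounds use shifted maxima of linear functions, as in [3, 18].

Sect. 2 describes the randomized method. Sect. 3 proves its convergence and constructs the norm. Sect. 4 contains the lower bounds and the proof of Theorem 2, and Sect. 5 lists what remains open.

## 2 Algorithm

We write $|\cdot|$ for the Euclidean norm, $\gamma$ for a standard Gaussian vector in $\mathbb R^n$, and $\zeta_i$ for independent uniform signs.

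If $g\in\partial f(x+p)$, then the conjugate function satisfies

$$f^*(g)=g\cdot(x+p)-f(x+p)\le g\cdot x-f(x)+2\|p\|.$$

So a perturbed call returns a point in a cap of $\operatorname{epi}f^*$, as the clipping step does. When $p$ is random, the mean of $g$ varies slowly with $x$, which permits acceleration. This saves calls only if the mean can be estimated from few samples.

Accordingly, suppose that numbers $R,W>0$, $\alpha\in(0,1/2)$ and an integer $m$ satisfy

$$|x|\le R\ \text{ for } x\in B,\qquad \mathbb E\|\gamma\|\le W,\tag{2}$$

$$\mathbb E\Big\|\frac1m\sum_{i=1}^m\zeta_ig_i\Big\|_*\le\alpha\qquad\text{for all } g_1,\dots,g_m\in B^\circ.\tag{3}$$

The method is as follows.

**Step 0.** Put $x_0=z_0=0$, $k=1$, $X=(1-2\alpha)B$, and

$$\sigma=\frac{\alpha}{W},\qquad N=\Big\lceil\Big(\frac{RW}{\alpha^2}\Big)^{2/3}\Big\rceil,\qquad \beta=\frac{2\sqrt N}{\sigma R}.$$

**Step 1.** Put $\tau_k=2/(k+1)$ and $w_k=(1-\tau_k)x_{k-1}+\tau_kz_{k-1}$.

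**Step 2.** Draw new independent copies $\gamma_1,\dots,\gamma_m$ of $\gamma$. If some $\|\gamma_i\|>2W$, stop and output $0$.

**Step 3.** Call the oracle at the points $w_k+\sigma\gamma_i$. Let $\hat g_k$ be the average of the $m$ subgradients.

**Step 4.** Let $z_k$ be the Euclidean projection of $z_{k-1}-k\hat g_k/\beta$ onto $X$.

**Step 5.** Put $x_k=(1-\tau_k)x_{k-1}+\tau_kz_k$. If $k=N$, output $x_N$. Otherwise increase $k$ and return to Step 1.

The method makes at most $Nm$ calls. The test in Step 2 keeps all of them inside $B$.

## 3 Convergence Analysis

### 3.1 An estimate for an arbitrary norm

**Proposition 3** *Under (2) and (3), the expected error of the method is at most*

$$11\alpha+Nm\,\mathbb P(\|\gamma\|>2W).$$

**Proof:** The test in Step 2 stops the method with probability at most $Nm\,\mathbb P(\|\gamma\|>2W)$, and the error is then at most 1. Errors of points in $B$ are non-negative. It therefore suffices to prove the bound $11\alpha$ with the test omitted.

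Let $F(x)=\mathbb Ef(x+\sigma\gamma)$. This function is convex, $f\le F\le f+\alpha$, and $\nabla F(x)=\mathbb E\nabla f(x+\sigma\gamma)$. By Pinsker's inequality, the densities of $x+\sigma\gamma$ and $x'+\sigma\gamma$ are at $L^1$ distance at most $|x-x'|/\sigma$. Since $\nabla f\in B^\circ$ almost everywhere,

$$\|\nabla F(x)-\nabla F(x')\|_*\le|x-x'|/\sigma.$$

Integration along a segment gives an estimate involving both norms:

$$F(x+d)\le F(x)+\nabla F(x)\cdot d+\frac{|d|\,\|d\|}{2\sigma}.\tag{4}$$

Put $e_k=\nabla F(w_k)-\hat g_k$. Given the past, the subgradients in Step 3 are independent, lie in $B^\circ$, and have mean $\nabla F(w_k)$. Symmetrization and (3) give $\mathbb E\|e_k\|_*\le2\alpha$.

Let $x^*$ solve (1), and put $u=(1-2\alpha)x^*\in X$ and $\Delta_k=z_k-z_{k-1}$. Then $x_k-w_k=\tau_k\Delta_k$ and $\|\Delta_k\|\le2$. By (4) and convexity,

$$F(x_k)\le(1-\tau_k)F(x_{k-1})+\tau_kF(u)+\tau_k\nabla F(w_k)\cdot(z_k-u)+\frac{\tau_k^2|\Delta_k|}{\sigma}.$$

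Multiply by $A_k=k(k+1)/2$. We have $A_k(1-\tau_k)=A_{k-1}$, $A_k\tau_k=k$ and $A_k\tau_k^2\le2$. Hence $E_k=A_k(F(x_k)-F(u))$ satisfies

$$E_k\le E_{k-1}+k\hat g_k\cdot(z_k-u)+2k\|e_k\|_*+\frac{2|\Delta_k|}{\sigma}.$$

The optimality condition for the projection gives

$$k\hat g_k\cdot(z_k-u)\le\frac\beta2\big(|z_{k-1}-u|^2-|z_k-u|^2-|\Delta_k|^2\big).$$

Also $2|\Delta_k|/\sigma-\beta|\Delta_k|^2/2\le2/(\beta\sigma^2)$. Summing over $k$, we obtain

$$\mathbb EE_N\le\frac{\beta R^2}{2}+\frac{2N}{\beta\sigma^2}+4\alpha A_N=\frac{2R\sqrt N}{\sigma}+4\alpha A_N.$$

Therefore

$$\mathbb EF(x_N)-F(u)\le\frac{4R}{\sigma N^{3/2}}+4\alpha\le8\alpha.$$

Finally, $f(x_N)\le F(x_N)$ and $F(u)\le f_{\min}+3\alpha$. □

### 3.2 Construction of the norm

We use two standard facts.

**(G1)** [19] Let an $n\times d$ matrix, $d\le n$, have independent $N(0,1/n)$ entries. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $(\sqrt d+t)/\sqrt n$ of 1.

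**(G2)** [20] A centered $L$-Lipschitz function of $\gamma$ is sub-Gaussian with parameter $L$. So is $\sum\zeta_ia_i$ when $|a|\le L$. Such a variable exceeds $t>0$ with probability at most $e^{-t^2/(2L^2)}$. The maximum of $\nu$ such variables has mean at most $L\sqrt{2\ln\nu}$.

**Parameters.** Let $J$ be the largest integer with $2^{2J^2+8J}\le n$, and put

$$T=2^{J^2},\qquad b=2^JT.$$

From now on $n$, and hence $J$, is sufficiently large. We have

$$2^{8J}T^2\le n\le2^{O(J)}T^2,\qquad \ln n\le2J^2.$$

Thus $T=n^{1/2+o(1)}$, and every factor $2^{O(J\ln J)}$ is $n^{o(1)}$.

**The tree.** Let $\mathbb F$ be the field with $b$ elements, and let $\chi:\mathbb F\to\{\pm1\}$ take each value equally often. To each polynomial $P$ over $\mathbb F$ of degree less than $2J$ associate the unit vector

$$b^{-1/2}\big(\chi(P(a))\big)_{a\in\mathbb F}\in\mathbb R^b.$$

Call this family $U$. It has $q=b^{2J}$ members, counted with multiplicity. By polynomial interpolation, the coordinate signs of a uniformly chosen $u\in U$ are uniform and $2J$-wise independent. In particular, $\mathbb E\,uu^{\mathsf T}=I/b$.

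Take the complete $q$-ary tree of depth $T$. Its number of nodes $\nu$ satisfies $\ln\nu=O(J^3T)$, so $\ln\nu\le b$. Give each inner node $c$ its own copy $H_c$ of $\mathbb R^b$, and let $H$ be the orthogonal sum of these spaces. Label the edges from $c$ to its children by the members of $U$, regarded as vectors of $H_c$.

Let $u_v$ be the label of the edge entering a node $v$. Let $y_v$ be the sum of the labels on the path from the root to $v$, so that $|y_v|\le\sqrt T$. Define

$$G=\Big\{g\in H:\sum_c|g_c|\le1\Big\},\qquad [g]=\max_v|g\cdot y_v|,$$

where $g_c$ is the component of $g$ in $H_c$. The set $G$ is the convex hull of the unit balls of the spaces $H_c$, and $[g]\le1$ on $G$.

**Reduction of dimension.** Let $\Phi:H\to\mathbb R^n$ have independent $N(0,1/n)$ entries. Apply (G1) with $t=3\sqrt b$ to each of the at most $\nu^2$ subspaces $H_c+\mathbb Ry_v$. With positive probability, all singular values of all these restrictions are within $\delta=5\sqrt{b/n}$ of 1. Fix such a $\Phi$.

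On each of these subspaces, $|\Phi g\cdot\Phi y-g\cdot y|\le3\delta|g||y|$. Moreover, $3\delta\sqrt T\le15\cdot2^{-7J/2}\le4^{-J}$. By convexity, for all $g\in G$ and all nodes $v$,

$$|\Phi g|\le2,\qquad|\Phi y_v|\le(1+2^{-J})\sqrt T,\qquad|\Phi g\cdot\Phi y_v-g\cdot y_v|\le4^{-J}.\tag{5}$$

**The ball.** Condition (3) requires random averages of elements of $B^\circ$ to be small relative to $B^\circ$ itself. We achieve this with a scale of sets along which averaging moves. For $j=0,1,2,\dots$ put

$$D_j=\{g\in G:\ [g]\le2^{-Jj},\ |\Phi g|\le2\cdot2^{-Jj}\}.$$

These sets are symmetric, convex and compact, and $D_0=G$. Define

$$B^\circ=\operatorname{co}\Big(\{h:|h|\le T^{-1/2}\}\cup\bigcup_{j\ge0}2^j\Phi D_j\Big),\qquad\|x\|=\max_{h\in B^\circ}h\cdot x.\tag{6}$$

For $j\ge J$ the elements of $2^j\Phi D_j$ have Euclidean length at most $2^{J+1}/T\le T^{-1/2}$. Hence the union may be restricted to $j<J$. So $B^\circ$ is a symmetric convex body, and (6) defines a norm.

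**Lemma 4** *The norm (6) has the following properties.*

*(i) $T^{-1/2}|x|\le\|x\|\le2|x|$, and $\Phi G\subset B^\circ$.*

*(ii) For every node $v$ there is $\xi_v\in B$ with $|\Phi g\cdot\xi_v-g\cdot y_v|\le2^{1-J}$ for all $g\in G$.*

*(iii) $\mathbb E\|\gamma\|\le W$, where $W=\sqrt{n/T}+5\cdot2^J\sqrt b=2^{O(J)}\sqrt T$.*

**Proof:** Part (i) follows directly from (6).

For $j<J$ and $g\in D_j$, (5) gives

$$2^j|\Phi g\cdot\Phi y_v|\le2^j(2^{-Jj}+4^{-J})\le1+2^{-J}.$$

The same bound holds for $|h\cdot\Phi y_v|$ when $|h|\le T^{-1/2}$. Thus $\xi_v=\Phi y_v/(1+2^{-J})$ lies in $B$. Now (ii) follows from (5) and $[g]\le1$.

Let $\Phi_c$ be the restriction of $\Phi$ to $H_c$. Then

$$\|\gamma\|\le T^{-1/2}|\gamma|+2^J\max_c|\Phi_c^{\mathsf T}\gamma|.$$

Each $|\Phi_c^{\mathsf T}\gamma|$ is 2-Lipschitz in $\gamma$ and has mean at most $2\sqrt b$. By (G2), the maximum has mean at most $2\sqrt b+2\sqrt{2\ln\nu}\le5\sqrt b$. This proves (iii). □

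**Lemma 5** *The norm (6) satisfies (3) with $\alpha=J^{-3}$ and some $m=2^{O(J\ln J)}$.*

**Proof:** Put

$$r=\lceil4\log_2J\rceil+2,\qquad m=(J^2+1)^2\,2^{2Jr}.$$

First fix $j<J$ and $g_1,\dots,g_m\in D_j$. Write $a=2^{-Jj}$ and $S=\sum_i\zeta_ig_i$. We claim that

$$\mathbb E\,[S]\le J^2a\sqrt m,\qquad\mathbb E|\Phi S|\le2a\sqrt m.\tag{7}$$

The second bound follows by computing $\mathbb E|\Phi S|^2$.

For the first, give the edge entering $v$ the length $\sum_i|g_i\cdot u_v|$. Since $g_i\in G$, the total length of the tree is at most $mq$. A depth-first tour therefore has length at most $2mq$. Mark the root, and mark a node whenever the distance walked since the last mark exceeds $a$. There are at most $\mu=1+2mq/a$ marked nodes, and every node is within distance $a$ of one of them.

If $v$ and $v'$ are within distance $a$, then $|S\cdot(y_v-y_{v'})|\le a$. Each $S\cdot y_v$ is sub-Gaussian with parameter $a\sqrt m$, because $[g_i]\le a$. By (G2),

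$$\mathbb E\,[S]\le a+a\sqrt{2m\ln(2\mu)}.$$

As $\ln(2\mu)=O(J^3)$, this proves (7).

The average $\bar g=S/m$ lies in $G$. It therefore lies in $\lambda D_{j+r}$, where

$$\lambda=1+2^{J(j+r)}\big([\bar g]+|\Phi\bar g|/2\big).$$

By (7), $\mathbb E\lambda\le1+2^{Jr}(J^2+1)/\sqrt m=2$. Since $2^{j+r}\Phi D_{j+r}\subset B^\circ$, we get

$$\mathbb E\|2^j\Phi\bar g\|_*\le2^{1-r}.\tag{8}$$

Next, for vectors with $|h_i|\le T^{-1/2}$,

$$\mathbb E\Big\|\frac1m\sum_i\zeta_ih_i\Big\|_*\le\sqrt T\;\mathbb E\Big|\frac1m\sum_i\zeta_ih_i\Big|\le\frac1{\sqrt m}.\tag{9}$$

The sets in (6) are convex and contain $0$. So every element of $B^\circ$ is a sum of one vector of length at most $T^{-1/2}$ and one vector from each set $2^j\Phi D_j$, $j<J$. By (8), (9) and the triangle inequality, the left side of (3) is at most $m^{-1/2}+J2^{1-r}\le J^{-3}$. □

### 3.3 The upper bounds in Theorem 1

For (b), apply Proposition 3 with $R=\sqrt T$ and with $W,\alpha,m$ from Lemmas 4 and 5. The number of calls is

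$$Nm=2^{O(J\ln J)}\,T^{2/3}=n^{1/3+o(1)}.$$

By Lemma 4(i) and (G2), $\mathbb P(\|\gamma\|>2W)\le e^{-W^2/8}\le e^{-T/8}$. The expected error is thus at most $12J^{-3}\le1/\ln n$.

For (a), note that $B$ has Euclidean radius at most $\sqrt T$ and subgradients have Euclidean length at most 2. The projected subgradient method [3] has error at most $2\sqrt{T/k}$ after $k$ calls. Hence $\lceil4T\ln^2n\rceil=n^{1/2+o(1)}$ calls suffice.

For (c), suppose that $m$ elements of $B^\circ$ are shattered at scale $\varepsilon$. Average the defining inequalities over $i$ and over the signs. This shows that the left side of (3) is at least $\varepsilon/2>J^{-3}$, contrary to Lemma 5. The fat-shattering dimension is therefore less than $m=n^{o(1)}$.

## 4 Worst-Case Test Problems

Sects. 4.1 and 4.2 use the norm (6). In both, $c_0$ is the root of the tree.

### 4.1 Deterministic methods

**Proposition 6** *Every deterministic method with at most $T-1$ search steps has error at least $1-2/J$ on some convex 1-Lipschitz function with an unconstrained minimizer in $B$.*

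**Proof:** We may assume that the method names exactly $T-1$ vectors $x_1,\dots,x_{T-1}$. Denote its output by $x_T$. We build a path $c_0,c_1,\dots,c_T$ while the method runs.

When $x_k$ is named, let $P$ be the orthogonal projection of $H_{c_{k-1}}$ onto its subspace

$$\{g\in H_{c_{k-1}}:\ \Phi g\perp L_k\}.$$

This subspace has dimension at least $b-T$. For a uniformly chosen label $u$,

$$\mathbb E|Pu|^2=\operatorname{tr}P/b\ge1-2^{-J}.$$

Choose a child $c_k$ of $c_{k-1}$ with $|Pu_{c_k}|^2\ge1-2^{-J}$, and put $g_k=-Pu_{c_k}\in G$. Answer step $k$ according to the function

$$f_k(x)=\max\Big\{-1+\frac1J,\ \max_{i\le k}\Big(\Phi g_i\cdot x-\frac{i}{JT}\Big)\Big\}.$$

The final function $f=f_T$ is convex and 1-Lipschitz by Lemma 4(i).

On $L_k$, each piece with index $i\ge k$ equals $-i/(JT)$. The pieces with $i>k$ are therefore strictly below piece $k$ there, and $f=f_k$ near every point of $L_k$. So all answers are correct for $f$, and $f(x_T)\ge-1/J$.

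On the other hand, $g_k\cdot y_{c_T}=-|Pu_{c_k}|^2\le-1+2^{-J}$. Lemma 4(ii) gives

$$\Phi g_k\cdot\xi_{c_T}\le-1+3\cdot2^{-J}\le-1+1/J$$

for all $k$. Thus $f$ attains its unconstrained minimum $-1+1/J$ at $\xi_{c_T}\in B$. □

### 4.2 Randomized methods

Put

$$s=\lceil2^JT^{1/3}\rceil,\qquad M=\lfloor T/s\rfloor=n^{1/3+o(1)},\qquad\eta=\frac1{JM}.$$

**Proposition 7** *Every randomized method with at most $M-1$ calls has expected error at least $1-5/J$ on some convex 1-Lipschitz function with an unconstrained minimizer in $B$.*

**Proof:** Choose a path $c_0,\dots,c_T$ uniformly at random, independently of the method's random seed. Divide its first $Ms$ edges into blocks of length $s$, and put

$$h_i=-\frac1s\sum_{t=(i-1)s+1}^{is}\Phi u_{c_t}\in B^\circ,\qquad i=1,\dots,M.$$

Define

$$f_k(x)=\max\Big\{-1+\frac2J,\ \|x\|-2,\ \max_{i\le k}\Big(\Big(1-\frac1J\Big)h_i\cdot x-i\eta\Big)\Big\},\qquad f=f_M.$$

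By Lemma 4(ii), $h_i\cdot\xi_{c_T}\le-1+2^{1-J}$. Hence $f$ attains its unconstrained minimum $-1+2/J$ at $\xi_{c_T}\in B$.

Consider an auxiliary run in which call $k$ is answered according to $f_k$. Let $x_1,\dots,x_{M-1}$ be its queries and $x_M$ its output. Then $x_k$ depends only on the seed and the first $k-1$ blocks. Condition on these, suppose that $\|x_k\|\le2J$, and fix $i\ge k$.

Given the path up to $c_{t-1}$, we have $\Phi u_{c_t}\cdot x_k=u\cdot a$, where $u$ is uniform in $U$ and $a=\Phi_{c_{t-1}}^{\mathsf T}x_k$. Since $\Phi G\subset B^\circ$, we have $|a|\le\|x_k\|\le2J$.

Bonami's inequality [21] states that, for $p\ge2$ and real $S,a_l$,

$$\mathbb E\Big|S+\sum_l a_l\zeta_l\Big|^p\le\Big(S^2+(p-1)\sum_l a_l^2\Big)^{p/2}.$$

For the even integer $p=2J$, the left side is the mean of a polynomial of degree $p$ in the signs. So the inequality also holds for $p$-wise independent signs. Apply it conditionally to the partial sums of $\Phi u_{c_t}\cdot x_k$ over block $i$. By the triangle inequality in $L^{p/2}$, each term increases the squared $L^p$ norm by at most $4J^2p/b$. Consequently,

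$$\big(\mathbb E|h_i\cdot x_k|^p\big)^{1/p}\le2J\sqrt{\frac{2J}{sb}}\le4J^2\sqrt{2J}\;2^{-2J}\,\frac\eta2\le2^{-J}\,\frac\eta2 .$$

The middle inequality uses $\eta\ge s/(JT)$ and $s^{3/2}\sqrt b\ge2^{2J}T$. By Markov's inequality,

$$\mathbb P\big(|h_i\cdot x_k|\ge\eta/2\big)\le2^{-Jp}=T^{-2}.$$

Take a union bound over the pairs $(i,k)$. With probability at least $1-M^2/T^2\ge1-T^{-2/3}$, every $k\le M$ falls under one of two cases.

*Case 1:* $\|x_k\|>2J$. Then $\|x_k\|-2>(1-1/J)\|x_k\|$. So the term $\|x\|-2$ is positive and strictly exceeds all the others at $x_k$.

*Case 2:* $|h_i\cdot x_k|<\eta/2$ for all $i\ge k$. Then piece $k$ strictly exceeds all later pieces at $x_k$. Its value is at least $-(M+\frac12)\eta\ge-2/J$.

In both cases $f=f_k$ near $x_k$, and $f(x_k)\ge-2/J$. By locality and induction, the true run on $f$ coincides with the auxiliary run on this event. Its error is then at least $1-4/J$.

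The error is always non-negative, so its mean over the seed and the path is at least $1-5/J$. Some fixed path gives at least this mean. □

Since $5/J<8/\sqrt{\ln n}$, Propositions 6 and 7 complete the proof of Theorem 1.

### 4.3 The cube

Write $|g|_1$ for the $\ell_1$ norm. We use two theorems on sections of the $\ell_1$ ball, with absolute constants $c_0,C_0>0$.

- Kashin [22]: $\mathbb R^{2l}$ has an $l$-dimensional subspace on which $|g|_1\ge c_0\sqrt{2l}\,|g|$.
- Garnaev and Gluskin [23]: for $1\le l<n$ there is an $l$-dimensional subspace $L\subset\mathbb R^n$ such that $|g|\le C_0\sqrt{\ln(en/l)/l}\;|g|_1$ for all $g\perp L$.

**Proof of Theorem 2:** For the upper bound, put $l=\lfloor k/2\rfloor$ and spend $l$ steps naming a basis of the subspace $L$ above. Define

$$\varphi=f+2\operatorname{dist}(\cdot,B),\qquad\psi(x)=\min_{w\in x+L}\varphi(w),$$

with distance in the maximum norm. The function $\varphi$ is convex, coercive and 3-Lipschitz.

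After naming $x$, the method knows a minimizer $w$ of $\varphi$ on $x+L$ and a vector $g\in\partial\varphi(w)$ orthogonal to $L$. This $g$ is a subgradient of $\psi$ at $x$, and $|g|\le3C_0\sqrt{\ln(en/l)/l}$.

A solution $x^*$ of (1) satisfies $|x^*|\le\sqrt n$ and $\psi(x^*)\le f_{\min}$. Hence $l$ Euclidean subgradient steps for $\psi$, started at $0$, produce a point $w$ with

$$\varphi(w)\le f_{\min}+3C_0\sqrt{n\ln(en/l)}\,/\,l.$$

Output a point of $B$ nearest to $w$. Its value is at most $\varphi(w)$.

For the lower bound, take $\lfloor n/(8k)\rfloor$ disjoint blocks of $8k$ coordinates, and a Kashin subspace of dimension $4k$ in each. Distribute the indices $1,\dots,k+1$ evenly among the blocks. Each block receives at most $r=33k^2/n$ of them.

Treat the output as $x_{k+1}$. When $x_i$ is named, choose $g_i$ in the subspace of its block, orthogonal to $L_i$ and to $g_1,\dots,g_{i-1}$, with $|g_i|=(8k)^{-1/2}$. This is possible because there are at most $2k+1<4k$ linear constraints. Note that $|g_i|_1\le1$.

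As in Proposition 6, for any fixed $\eta>0$ the answers can be made consistent with

$$f(x)=\max_i\,(g_i\cdot x-i\eta),$$

and the output has value at least $-(k+1)\eta$.

For every probability vector $\lambda$, the Kashin and Cauchy–Schwarz inequalities, applied in each block, give $|\sum_i\lambda_ig_i|_1\ge c_0/\sqrt r$. By the minimax theorem,

$$f_{\min}\le\min_{x\in B}\max_i\,g_i\cdot x=-\min_\lambda\Big|\sum_i\lambda_ig_i\Big|_1\le-\frac{c_0}{\sqrt r}.$$

Taking $\eta$ small gives an error of at least $c\sqrt n/k$. □

## 5 Conclusions

A step that selects the cuts can change the order of complexity of problem (1), and the norm decides which kind of step is useful. On the cube, span searches save a polynomial factor in the number of steps, and randomization does not. For the norm (6), random perturbations save a polynomial factor in the total number of calls, and deterministic span searches do not.

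The norm (6) is obtained by a probabilistic construction, and we make no claim about the arithmetic cost of projecting onto its ball. Its deterministic complexity is the power $3/2+o(1)$ of its randomized complexity. We do not know whether a larger power is possible on the unit ball of another norm.
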